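# The Smoothed Precision of the $k$-Means Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a small Gaussian perturbation of its input, the $k$-means method terminates in polynomial time. We ask on how many digits of the perturbed input its run depends. For many algorithms, a perturbation of size $1/\mathrm{poly}(n)$ keeps all decisions away from ties, so that $O(\log n)$ bits suffice.

For $k$-means this is false, already in the plane. First, we construct smoothed instances on which a point comes within $n^{-\Omega(\log n)}$ of a bisector, and on which rounding to $c\log^2 n$ bits worsens the final clustering by a factor of $\sqrt n$. Second, we prove that polylogarithmically many bits suffice, for every fixed dimension and any number of clusters, under a cryptographic assumption on subset sums.

Finally, we show that some hardness assumption is necessary: if $\mathsf{NP}\subseteq\mathsf{P/poly}$, then $k$-means needs $n^{\Omega(1)}$ bits.

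## 1 Introduction

The $k$-means method can take exponentially many iterations in the plane [17], yet it is fast in practice. Smoothed analysis [15] explains this: when the points are slightly perturbed, the expected number of iterations is polynomial [1].

An important step towards this result was a lemma of Manthey and Röglin [10, Lemma 2.1]. With high probability, whenever $kd/a$ points change clusters in an iteration after the first, one of them has distance at least $(\sigma/n)^{O(a)}$ from the bisector it crosses. Here $d$ is the dimension, $\sigma$ is the size of the perturbation, and $1\le a\le k$.

For the running time, one distant point is enough. The *outcome* of a run, however, can depend on the point nearest to a bisector, and for few points the lemma gives only a distance exponentially small in $k$. How close to a bisector does a perturbed point really get? In other words, how many bits of its input does $k$-means need?

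One might expect $O(\log n)$. A run makes polynomially many comparisons, and any fixed comparison is unlikely to be nearly tied. But the comparisons are chosen adaptively. We show that $k$-means can measure the noise in its own input and then search for a tie. The precision it needs is therefore governed by the computational hardness of that search.

### 1.1 The $k$-Means Method and Its Precision

Let $\mathcal X=\{x_1,\dots,x_n\}\subseteq\mathbb R^d$. An *iteration* assigns every point to the nearest of $k$ centers and then moves every center to the center of mass of its cluster. Ties go to the smallest index, and empty clusters are deleted. The method stops when nothing changes. The *potential*, which is the sum of the squared distances of the points to their centers, never increases.

In a *smoothed instance*, the $x_i$ are independent Gaussians with means in $[0,1]^d$ and standard deviation $\sigma$, where $n^{-O(1)}\le\sigma\le1$. We consider three *standard starts*:

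- distinct centers *prescribed* before the perturbation,
- $k$ uniformly chosen data points, and
- $k$-means++ seeding [3].

The *margin* of a run is the smallest distance, over all iterations, between a point and the boundary of its Voronoi region. We say that *$B$ bits suffice* if changing each coordinate by at most $2^{-B}$ cannot change the sequence of clusterings. Here the prescribed centers, or the indices of the seeds, are kept.

### 1.2 Related Work

The smoothed analysis of $k$-means was begun by Arthur and Vassilvitskii [2] and continued in [10] and [1]. These papers bound the progress of iterations. Patel et al. [12] bound the misclustering rate under small perturbations of sub-Gaussian mixtures. We know of no earlier lower bound on the smoothed precision, and of no upper bound independent of $k$.

Logarithmic precision is the usual outcome of a perturbation. Examples are Gaussian elimination [14], binary optimization [4], and controlled perturbation in computational geometry [5].

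Roughgarden and Wang [13] showed that $k$-means can solve PSPACE-complete problems on worst-case instances. We also make it compute, but our construction must survive the perturbation and read it.

Karmarkar and Karp [7] find, in polynomial time, a signed sum of size $n^{-\Omega(\log n)}$ among $n$ numbers from $[0,1]$. Vafa and Vaikuntanathan [16] showed that reaching $2^{-\log^{3+\varepsilon}n}$ on random numbers is hard under lattice assumptions. Their theorem concerns a linear condition, whereas a tie in $k$-means is a quadratic one. We use instead the lossiness technique from cryptography; see Micciancio and Peikert [11] and Zhandry [18].

### 1.3 New Results

Our first result is unconditional.

**Theorem 1.1.** *Let $d\ge2$. There are $c>0$ and, for infinitely many $n$, a smoothed instance with $\sigma\ge n^{-7}$ and a prescribed start such that, for $B=\lceil c\log^2n\rceil$, the following holds with probability $1-o(1)$.*

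*(a) The margin is at most $2^{-B}$.*

*(b) Rounding all coordinates to $B$ binary digits increases the potential of the returned clustering by a factor of at least $\sqrt n$.*

*For $k$-means++ seeding, there are instances for which, with probability $1-o(1)$, (a) holds and rounding changes the returned clustering.*

The upper bound uses the subset sum generator of Impagliazzo and Naor [6]. Call a function $\ell=\ell(n)\le n$ *secure* if the following holds for every integer constant $C\ge1$ and $\beta=C\ell\lceil\log n\rceil$. For uniform $a\in\mathbb Z_{2^\beta}^\ell$ and $z\in\{0,1\}^\ell$, circuits of size $\mathrm{poly}(n)$ distinguish $(a,\langle a,z\rangle \bmod 2^\beta)$ from uniform only with advantage $n^{-\omega(1)}$.

**Theorem 1.2.** *Let $d$ be fixed and let $\ell$ be secure. For every smoothed instance, every $k$, and every standard start, $O(\ell\log n)$ bits suffice with probability $1-O(1/n)$.*

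A usual subexponential assumption is that, for some $\gamma>0$, the generator with $\ell$ numbers of $\ell^{1+\gamma}$ bits fools circuits of size $2^{\ell^\gamma}$ up to advantage $2^{-\ell^\gamma}$. Then $\ell=(\log n)^{2/\gamma}$ is secure, and $\mathrm{polylog}(n)$ bits suffice.

The conclusion of Theorem 1.2 is purely geometric, so one may hope to remove the assumption. But doing so, even with the bound $n^{o(1)}$, would prove $\mathsf P\ne\mathsf{NP}$.

**Theorem 1.3.** *If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then Theorem 1.1 holds with $B=\lceil n^c\rceil$.*

Finally, we record what a union bound over all Voronoi partitions gives, and why it cannot give Theorem 1.2.

**Proposition 1.4.** *For fixed $d$ and a standard start, $O(k\log n)$ bits suffice with probability $1-O(1/n)$. For $d=1$, $O(\log n)$ bits suffice. For $d\ge2$, there are smoothed instances on which, with probability $1-o(1)$, some start chosen after the perturbation gives margin $2^{-n^{\Omega(1)}}$ in the second iteration.*

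### 1.4 Outline

Section 2 shows that near-ties are hard to find. Section 3 shows how to find small combinations of unknown random vectors when only signs can be observed. Section 4 simulates threshold networks by $k$-means, and Section 5 builds from them a planar machine that observes such signs. The theorems are derived in Section 6.

### 1.5 Preliminaries

Constants may depend on $d$ and on the exponent in $\sigma\ge n^{-O(1)}$. Size parameters are sufficiently large, logarithms are binary, and $e_1,\dots,e_d$ are the unit vectors. For $S\subseteq[n]$, let $\mathrm{cm}(S)$ be the center of mass of the points with indices in $S$.

We use two published bounds. The expected number of iterations, from any start, is polynomial in $n$ and $1/\sigma$ [1, Theorem 1.1]. The probability that two simultaneous centers after the first iteration have distance at most $\delta$ is at most $((4d+16)n^4\delta/\sigma)^d$ [10, proof of Lemma 3.2].

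Together with elementary Gaussian estimates, these give a constant $C$ such that, for $\Delta=n^{-C}$, a run is *regular* with probability $1-O(1/n)$. This means:

- all points have norm at most $n-1$, and there are at most $n^C$ iterations;
- simultaneous centers, other than prescribed ones, have distance at least $\Delta$;
- every point has distance at least $\Delta$ from all bisectors of prescribed centers.

## 2 Near-Ties in Perturbed Point Sets

An *$(\varepsilon,\Delta)$-tie* is a triple $(p,S,S')$ of an index and two disjoint nonempty index sets with
$$\|\mathrm{cm}(S)-\mathrm{cm}(S')\|\ge\Delta,\qquad \bigl|\,\|x_p-\mathrm{cm}(S)\|^2-\|x_p-\mathrm{cm}(S')\|^2\bigr|\le\varepsilon .$$
We regard seeds that are data points as singleton clusters.

**Lemma 2.1.** *Consider a regular run, and let $\varepsilon\le\Delta$ and $2^{-B}\le\varepsilon/n^2$. Changing the coordinates by at most $2^{-B}$ does not affect the run until two current clusters and a point form an $(\varepsilon,\Delta)$-tie.*

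*Proof.* The assignment to prescribed centers is unchanged by regularity. Every other squared distance between a point and a center changes by $O(n2^{-B})=o(\varepsilon)$. ∎

Ties are unlikely if there are few different subset sums.

**Lemma 2.2.** *Fix all points except $x_p$. Let $\mathcal F$ be a family of subsets of $[n]\setminus\{p\}$ whose sums take at most $Q$ values, and let $\varepsilon\le\Delta^2$. The probability of an $(\varepsilon,\Delta)$-tie $(p,S,S')$ with $S\setminus\{p\},S'\setminus\{p\}\in\mathcal F$ is $O(Q^2n^{5/2}\sqrt\varepsilon/\sigma)$.*

*Proof.* Let $F(x_p)$ be the difference of the two squared distances. It is determined by two sums, two cardinalities, and which set, if any, contains $p$. This leaves at most $3n^2Q^2$ functions.

If neither set contains $p$, then $F$ is affine, and a tie requires its gradient to have norm at least $2\Delta$. So $|F|\le\varepsilon$ has probability at most $\sqrt\varepsilon/\sigma$.

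If $p\in S$, say, then $F$ is quadratic in the first coordinate of $x_p$. Its leading coefficient $(1-1/|S|)^2-1$ has absolute value at least $1/n$. Thus $|F|\le\varepsilon$ confines this coordinate to a set of length $O(\sqrt{n\varepsilon})$. ∎

Gaussian points have $2^n$ different subset sums. However, no small circuit can tell them from points that have far fewer.

**Lemma 2.3.** *Let $\ell$ be secure and $\varepsilon=n^{-5d\ell}$. There is $B=O(\ell\log n)$ with $2^{-B}\le\varepsilon/n^2$ such that the following holds. A randomized circuit of polynomial size that sees $\mathcal X$ truncated to $B$ digits outputs a list containing an $(\varepsilon,\Delta)$-tie of $\mathcal X$ only with probability $O(1/n)$.*

*Proof.* Let $\beta=6d\ell\lceil\log n\rceil$ and $B=B_0+\beta$. Write each truncated coordinate as $2^{-B_0}y+2^{-B}y'$ with integers $y$ and $0\le y'<2^\beta$. For a suitable $B_0=O(\log n)$, replacing all $y'$ by independent uniform numbers changes the joint distribution by at most $n^{-2}$ in statistical distance.

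Fix $p$. Consider the test that runs the circuit and accepts if all truncated points have norm at most $n$ and the list contains a $(2\varepsilon,\Delta/2)$-tie $(p,S,S')$ of the truncated points. It suffices to show that this test accepts with probability $O(n^{-2})$.

Draw one uniform $a\in\mathbb Z_{2^\beta}^\ell$. In every coordinate of every point other than $x_p$, replace $y'$ by $\langle a,z\rangle\bmod 2^\beta$, with a fresh $z\in\{0,1\}^\ell$. Since $a$ is public in the definition of security, a hybrid argument shows that the acceptance probability changes by $O(n^{-2})$.

Each replaced coordinate has the form $2^{-B_0}y''+2^{-B}\langle a,z\rangle$ with an integer $y''$. If the norm condition holds, then $|y''|\le\mathrm{poly}(n)$. In a sum of such coordinates, each $a_j$ has a coefficient in $\{0,\dots,n-1\}$. Hence the points other than $x_p$ have only $Q=n^{d\ell+O(1)}$ different subset sums.

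Acceptance yields a $(3\varepsilon,\Delta/3)$-tie once the truncation of $x_p$ is undone. By Lemma 2.2, this has probability $n^{2d\ell+O(1)}n^{-5d\ell/2}$. This is at most $n^{-2}$, because security forces $\ell\to\infty$. ∎

## 3 Finding Small Combinations from Signs

In this section, $\|\cdot\|$ is the maximum norm. A *$b$-balancer* maps any $r$ vectors $v_i\in\mathbb Z^d$ of norm at most $2^b$ to a nonzero $z\in\{-1,0,1\}^r$ with $\sum z_iv_i=0$. It is *efficient* if it has circuits of size $\mathrm{poly}(r)$.

**Lemma 3.1.** *There is an efficient balancer for $b=\lfloor(\log^2r)/(9d)\rfloor$. There is a balancer for $b=\lfloor r/(2d)\rfloor$, and it can be made efficient if $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

*Proof.* The first part is a form of the differencing method [7]. Read each vector as an integer in base $r2^{b+1}$, and take absolute values. This gives numbers below $2^{d(b+\log r+2)}$, and a vanishing signed sum of them yields one of the vectors.

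Cut the range into $\lceil\sqrt r\rceil$ equal intervals, pair up numbers within each interval, and keep the nonnegative differences. After $t=\lfloor(\log r)/4\rfloor$ such rounds, at least $r2^{-t}-\lceil\sqrt r\rceil\ge1$ numbers remain. The range has shrunk by a factor of at least $r^{t/2}$, so they are zero.

In the second part, $2^r>(r2^{b+1}+1)^d$, so two subsets have the same sum. Finding them is an $\mathsf{NP}$ search problem. ∎

The $k$-means method cannot hand its noise to a balancer. It only observes on which side of a bisector a point lies. The following game models this.

### 3.1 The Game

Fix a $b$-balancer with $b=\omega(\log r)$ and $b\le r$. For a power of two $K$, let
$$L=\lfloor b/\log K\rfloor-2,\qquad M=5d\log K+1,$$
$$\rho=e^{-2d}(2\pi Mr)^{-d/2},\qquad R=\lceil14d\rho^{-2}\ln K\rceil .$$

A player faces unknown vectors $\theta_0,\dots,\theta_m\in\mathbb R^d$. Index $0$ has the *nominal value* $0$. There are $d$ *units*, with nominal values $Ke_1,\dots,Ke_d$. The other indices form three *rulers*, each consisting of

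- *coarse* indices, ten for each nominal value $\pm2^ie_j$ with $K^{-4}\le2^i\le K/2$, and
- $L$ *levels*, each with $R$ *groups* of $M$ *blocks* of $r$ *random* indices.

Since $m\le r^{d+2}(\log K)^{O(1)}$, we can fix $K=\mathrm{poly}(r)$ with $m\le K^{1/4}$.

The player starts with estimates $\hat\theta_i$. These are the nominal values and, for random indices, given vectors of norm at most $\log K$. All estimates lie on the grid of width $K^{-L-5}$.

A *query* $s\in\{0,1\}^m$ has the value $u(s)=\theta_0+\sum_is_i\theta_i$ and receives an answer $g\in\{\pm1\}^d$. The input is *legal* if the units equal their nominal values, $\|\theta_i-\hat\theta_i\|\le K^{-4}$ for all $i$, and all answers satisfy
$$g_ju_j(s)\ge-K^{-7}\|u(s)\|\qquad(j=1,\dots,d).\tag{1}$$

### 3.2 The Player

The player alternates between two tasks. Good estimates let the balancer produce small combinations, and small combinations serve as a scale for obtaining better estimates.

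In stage $\nu=1,\dots,L$, let
$$\lambda=K^{-\nu},\qquad\delta=K^{-3}\lambda,\qquad\varepsilon=K^{-5}\lambda .$$
On a legal input, all estimates will have error at most $\delta$ when the stage begins, unless the player has given up.

**Step 1: a new level.** For each random index $i$ of level $\nu$, draw a standard Gaussian vector $\xi_i$ and put $Y_i=\hat\theta_i+\lambda\xi_i$. In each block, apply the balancer to the vectors $\lfloor KY_i/\lambda\rfloor$, giving up if they are too large. Its output $z$ satisfies $\|\sum z_iY_i\|\le r\lambda/K$.

The block is *off* if $s_i=1$ exactly where $z_i=-1$, and *on* if $s_i=1$ exactly where $z_i=1$. Switching it on adds $\sum z_i\theta_i$ to $u(s)$. A *move* switches on a nonempty set of blocks of one group, and its value is the vector it adds.

The level is *dense* if the step succeeds and, in each ruler, all moves have norm at most $K\lambda/2$ and every point of $[-\lambda,\lambda]^d$ is within $\varepsilon$ of the value of a move.

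**Step 2: lists.** For a ruler and a target $w$ with $\|w\|\le4K$, we define a *list* of settings of the ruler's bits. The value of a setting is the sum of $s_i\theta_i$ over the ruler.

Set all blocks of levels $1,\dots,\nu$ off, and all later bits to $0$. Choose the coarse bits by binary expansion so that the estimated value is within $K^{-1}/4$ of $w$. For $i=1,\dots,\nu-1$, make the move of level $i$ that brings the estimated value closest to $w$. The list consists of the resulting setting combined with each single move of level $\nu$.

Suppose that levels $1,\dots,\nu$ are dense. By induction, the estimated distance from $w$ after level $i<\nu$ is at most $K^{-i-5}+m\delta\le K^{-i-1}/4$. So the true distance before the last move is at most $\lambda/2$. Hence:

$(*)$ All values in the list are within $K\lambda$ of $w$, and every point within $\lambda/2$ of $w$ is within $\varepsilon$ of one of them.

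**Step 3: queries.** For each index $i\ge1$ that is not a unit, take two rulers not containing $i$. For $0\le t\le K^2$, let $w_t\in[0,K)^d$ be $t\hat\theta_i$ reduced modulo $K$. For $t<K^2$, choose $q_t,q'_t\in\{0,1\}^d$ with
$$y_t:=\hat\theta_0+w_t+\hat\theta_i+Kq_t=\hat\theta_0+w_{t+1}+Kq'_t .$$
Let $\mathcal A_t$ be the list of the first ruler for $w_t$, and $\mathcal B_t$ the list of the second for $-y_t$. Make all queries of the following two types, with unmentioned bits set to $0$:

- type $\mathrm I_t$: a setting from $\mathcal A_t$, a setting from $\mathcal B_t$, index $i$, and the units selected by $q_t$;
- type $\mathrm{II}_t$: a setting from $\mathcal A_{t+1}$, a setting from $\mathcal B_t$, and the units selected by $q'_t$.

Also query all settings in one ruler's list for the target $-\hat\theta_0$. Give up if any query has an estimated value of norm above $3K\lambda$. Otherwise all true values have norm at most $4K\lambda$, and (1) gives $g_ju_j(s)\ge-\varepsilon$.

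**Step 4: new estimates.** Let $\Pi$ be the polytope of all $(\theta'_0,\dots,\theta'_m)$ that have exact units, are within $\delta$ of the estimates, and satisfy $g_ju'_j(s)\ge-\varepsilon$ for all queries of this stage. Here $u'$ is the value under $\theta'$. The true vectors lie in $\Pi$.

Compute the range of every coordinate on $\Pi$ by linear programming. Give up if a range is longer than $K\varepsilon/2$. Otherwise round the midpoints to the grid. These new estimates have error at most $K\varepsilon=\delta/K$, as the next stage requires.

After stage $L$, the player *accepts* if it has not given up and some move of level $L$ has an estimated value with norm in $[\lambda/4,\lambda]$.

### 3.3 Analysis

Call a random input *typical* if it is independent of the $\xi_i$, it is legal with probability $1-o(1)$, and the $\theta_i$ with random indices are jointly within statistical distance $1/K$ of independent standard Gaussians.

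The vectors $\xi_i$ mask the errors of the estimates, as in the Gaussian mechanism of differential privacy. This reduces the next lemma to the density of random subset sums, a phenomenon studied by Lueker [9].

**Lemma 3.2.** *For a typical input, the probability that the input is legal, stage $\nu$ is reached, and level $\nu$ is not dense is $O(m/K)$.*

*Proof.* Write $Y=\theta+\lambda\xi^*$ on level $\nu$. Whether the level is dense depends only on $(\theta,\xi^*)$. We change the distribution of this pair three times, each time at a cost of $O(m/K)$.

First, given the input and the earlier stages, $\xi^*$ is a standard Gaussian shifted by at most $K^{-3}$ per coordinate. So we may take it standard and independent of $\theta$. Second, we may take $\theta$ standard Gaussian. Third, given $\xi^*$, the vector $Y$ is then a standard Gaussian shifted by $\lambda\xi^*$, where $\lambda\le1/K$. So we may take $Y$ and $\xi^*$ independent and standard.

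Except with probability $o(1/K)$, all their coordinates are at most $\log K$ in absolute value. Then the balancer's inputs have norm at most $K^{L+2}\le2^b$, and all moves have norm at most $K\lambda/2$.

Now fix $Y$, which fixes the balancer's outputs. A move with coefficient vector $z$ has value $\sum z_iY_i-\lambda\sum z_i\xi_i^*$. Divided by $\lambda$, this is a Gaussian whose mean has norm at most $1$ and whose variance per coordinate lies in $[1,Mr]$. Its density is at most $1$, and at least $\rho$ on $[-1,1]^d$.

Two different moves have linearly independent integer coefficient vectors. Their Gram determinant is thus at least $1$, and their joint density is at most $1$.

Partition $[-1,1]^d$ into cubes of volume $V=K^{-5d}$. Let $J$ count the scaled moves of one group in a given cube. With $\mu=(2^M-1)V\ge1$, we have $\mathbb EJ\ge\rho\mu$ and $\mathbb EJ^2\le\mu+\mu^2\le2\mu^2$. Thus $\Pr[J>0]\ge\rho^2/2$.

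The $R$ groups are independent, so all miss the cube with probability at most $K^{-7d}$. A union bound over cubes and rulers completes the proof. ∎

The next proof lays off $\theta_i$ many times along a ruler, like the standard sequences of conjoint measurement [8].

**Lemma 3.3.** *If the input is legal and levels $1,\dots,\nu$ are dense, then the player does not give up in stage $\nu$.*

*Proof.* The test in Step 3 is passed by $(*)$. Let $\theta'\in\Pi$ and $E=\theta'-\theta$. We show $\|E_i\|=O(m^2\varepsilon)$ for all $i$, which suffices for Step 4.

Let $i\ge1$ not be a unit, and let $\mathbf 1$ be the all-ones vector. Choose $a_0\in\mathcal A_0$ with value within $\varepsilon$ of $w_0$. Given $a_t$, choose $b_t\in\mathcal B_t$ so that the query of type $\mathrm I_t$ has value within $\varepsilon$ of $-3\varepsilon\mathbf 1$. Then choose $a_{t+1}\in\mathcal A_{t+1}$ so that the query of type $\mathrm{II}_t$ with $b_t$ has value within $\varepsilon$ of $3\varepsilon\mathbf 1$.

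The distance between the required values and the targets grows by at most $3\delta+8\varepsilon\le4\delta$ per round. Since $4K^2\delta=o(\lambda)$, property $(*)$ allows all these choices.

The answers to the two queries must be $-\mathbf 1$ and $\mathbf 1$. Therefore, coordinatewise, $u'-u\le5\varepsilon$ for the first and $u'-u\ge-5\varepsilon$ for the second. Write $E(a)$ for the error in the value of a setting $a$. When we subtract, $E_0$ and $E(b_t)$ cancel, and the units contribute nothing:
$$E_i+E(a_t)-E(a_{t+1})\le10\varepsilon\mathbf 1 .$$
Summing over $t<K^2$ and using $\|E(a)\|\le2m\delta=2mK^2\varepsilon$ gives $E_i\le(10+4m)\varepsilon\mathbf 1$. Exchanging the roles of $\pm3\varepsilon\mathbf 1$ gives the corresponding lower bound.

Finally, the list for $-\hat\theta_0$ contains queries with values within $\varepsilon$ of $3\varepsilon\mathbf 1$ and of $-3\varepsilon\mathbf 1$. They yield $\|E_0\|\le5\varepsilon+m(10+4m)\varepsilon$. ∎

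We arrive at the main lemma of this section.

**Lemma 3.4.**

*(a) On a legal input, the player accepts only if some integer combination of $\theta_1,\dots,\theta_m$ has norm in $(0,2^{-b/2}]$.*

*(b) On a typical input, with probability $1-o(1)$, the player accepts and makes a query with $\|u(s)\|\le2^{-b}$.*

*(c) If the balancer is efficient, then for every choice of the $\xi_i$ the player is a circuit of size $\mathrm{poly}(r)$ with query gates.*

*Proof.* The move that causes acceptance is estimated with error at most $m\delta=o(\lambda)$. Its norm is thus positive and at most $2K^{-L}\le2K^32^{-b}\le2^{-b/2}$. This proves (a).

By Lemmas 3.2 and 3.3, with probability $1-o(1)-O(Lm/K)=1-o(1)$, all levels are dense and the player never gives up. Level $L$ then has a move within $\varepsilon$ of $\lambda\mathbf 1/2$, so the player accepts. The last list for $-\hat\theta_0$ contains a query of norm at most $K^{-L-5}\le2^{-b}$. This proves (b).

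For (c), lists have length at most $R2^M=\mathrm{poly}(r)$, and all numbers have polynomially many digits. Since the estimates lie on a grid, Step 1 uses only polynomially many digits of the $\xi_i$. ∎

## 4 Networks of Heavy Clusters

A *network* consists of $k$ points called *anchors* and a set of *links*. A link $e$ has a *home* anchor $a_e$, an *away* anchor $a'_e$, a position $p_e$ equidistant from the two, an integer multiplicity $w_e\ge1$, and a bias $\tau_e$.

A *state* declares each link to be home ($0$) or away ($1$). The *pull* on an anchor $a$ and the *input* of a link $e$ are
$$P_a=\sum_{e\text{ away},\ a'_e=a}w_e(p_e-a)-\sum_{e\text{ away},\ a_e=a}w_e(p_e-a),$$
$$I_e=\langle p_e-a'_e,P_{a'_e}\rangle-\langle p_e-a_e,P_{a_e}\rangle-\tau_e .$$

Let $\Gamma$ be a large integer that bounds $k$, $\sum w_e$, all $|\tau_e|$, and the norms of all anchors and positions. Assume that anchors are at least $1/\Gamma$ apart. Assume also that the squared distance from $p_e$ to any third anchor exceeds that to $a_e$ by at least $1/\Gamma$.

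Put $W=\Gamma^{20}$. The *realization* of the network consists of

- $W$ copies of each anchor;
- for each link, $w_e$ copies of a point $\tilde p_e$ within $\Gamma^2/W$ of $p_e$ that satisfies $\|\tilde p_e-a'_e\|^2-\|\tilde p_e-a_e\|^2=2\tau_e/W$;
- for each anchor $a$, as *ballast*, $\Gamma^4$ copies of $a-\Gamma^{-4}\sum_{e:\,a_e=a}w_e(\tilde p_e-a)$.

A state defines a clustering. The copies and ballast of an anchor form its cluster, together with the links currently there. If all links are home, the centers of mass are exactly the anchors.

**Lemma 4.1.** *Displace every point of the realization by at most $W^{-3/2}$. Consider an iteration that starts from the clustering of a state. Anchor copies and ballast stay in their clusters, and each copy of a link joins one of its two anchors. If $I_e\ge1/8$, all copies of $e$ go away. If $I_e\le-1/8$, they all go home.*

*Initial centers within $W^{-3/2}$ of the anchors act like the state with all links home.*

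*Proof.* The cluster of $a$ has $W+O(\Gamma^4)$ points, so its center is $c_a=a+P_a/W+O(W^{-3/2})$. Ballast lies within $3\Gamma^{-2}$ of its anchor. The separation assumptions now give the first claim. For a copy $x$ of $e$, expanding the squares gives
$$\|x-c_{a_e}\|^2-\|x-c_{a'_e}\|^2=2I_e/W+O(\Gamma W^{-3/2}),$$
and the error is $o(1/W)$. ∎

## 5 A Machine in the Plane

We now build a network that executes a given player from Section 3. Coordinates beyond the second are zero unless stated otherwise.

### 5.1 Cells and Clocks

There are two anchors $Z=(-1,1)$ and $A=(-1,-1)$, and a row of anchors $(i\eta,0)$, $i=0,1,\dots$, with tiny spacing $\eta$. The row is divided into *cells* of six consecutive anchors $\bar f,f,v,v',f',\bar f'$. With $G=2m^3$, each cell has four links:

| link | position | home | away | multiplicity | bias |
|---|---|---|---|---|---|
| mem | midway between $v$ and $v'$, at height $1/2$ | $v'$ | $v$ | $2G$ | $G/2$ |
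| in | above $v$ | $v$ | $Z$ | $1$ | $2G$ |
| out | above $v'$ | $v'$ | $Z$ | $1$ | $2G$ |
| reg | below $v$ | $v$ | $A$ | $w$ | $2G$ |

Here $w=1$, except in one cell, the *latch*, where $w=m^2$. The last three links are *ports*. A port of the anchor $(x,0)$ has height $\pm(1+(1+x)^2)/2\approx\pm1$, and we realize its bias by a vertical shift.

There are also $d$ links of multiplicity $1$ with home $Z$ and away anchor $A$, called *probes*. Probe $j$ has position $p_j=(-1-2^j,0)$, with $e_j$ added if $j\ge3$. Its bias, which is $O(m)$, is chosen below.

The outer anchors of a cell exert a prescribed vertical pull $h_t\in\frac12\mathbb Z$ on $v$ in iteration $t$, where $h_1=0$. For every $t$ up to the length of the program, we add two links:

- a *clock link* with home $\bar f$ and away anchor $f$, at their midpoint, with multiplicity $4H/\eta^2$ and bias $2H(t-\frac32)$;
- a *driver link* with home $f$ and away anchor $v$, midway between them at height $\frac12\operatorname{sign}(h_{t+1}-h_t)$, with multiplicity $2|h_{t+1}-h_t|$ and bias $H(t-\frac32)$. It is omitted if $h_{t+1}=h_t$.

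Choose the integer $H$ so large that the links other than clock links contribute less than $H/4$ to the inputs of these links. If $y$ clock links are away, the two inputs are $2H(y-t+\frac32)$ and $H(y-t+\frac32)$, up to an error of $H/4$.

By induction, the $t$-th clock link and the $t$-th driver go away in iteration $t$ and stay there. So the drivers exert the vertical pull $h_t$ in iteration $t$. Symmetrically, $f'$ and $\bar f'$ exert a prescribed pull $h'_t$ on $v'$.

Let $y_Z$ and $y_A$ be the first coordinates of $P_Z$ and $P_A$, and identify links with their states. In the limit $\eta\to0$,
$$\begin{aligned}
I_{\rm mem}&=(h-h')/2+G(\mathrm{mem}-\tfrac12)+(\mathrm{out}-\mathrm{in}+w\,\mathrm{reg})/2,\\
I_{\rm in}&=y_Z-h-G\,\mathrm{mem}+\mathrm{in}-w\,\mathrm{reg}-2G,\\
I_{\rm out}&=y_Z-h'+G\,\mathrm{mem}+\mathrm{out}-2G,\\
I_{\rm reg}&=y_A+h+G\,\mathrm{mem}-\mathrm{in}+w\,\mathrm{reg}-2G .
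\end{aligned}$$
In this limit, a port that is away adds its multiplicity to $y_Z$ or $y_A$. Clock links do not touch $v$, $v'$, $Z$, or $A$. We can therefore take for $1/\eta$ a polynomially large integer that makes all errors smaller than $1/10$.

For every link, the squared distance to a third anchor is larger by at least $\eta^2$. Thus Lemma 4.1 applies with a polynomial $\Gamma\ge K$.

### 5.2 Instructions

In our programs, $y_Z,y_A=O(m^2)=o(G)$ at all times. Substitution in the four formulas gives the following instructions, where $\vartheta=O(1)$ is half an odd integer. Unless stated otherwise, mem is kept and the ports go home. All limiting inputs have absolute value at least $1/4$.

| instruction | $(h,h')$ | precondition | effect |
|---|---|---|---|
| Idle | $(0,0)$ | | |
| Show | $(-3G/2,-3G/2)$ | | $\mathrm{out}\leftarrow\mathrm{mem}$ |
| Load | $(3G/2,3G/2)$ | | $\mathrm{reg}\leftarrow\mathrm{mem}$ |
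| Erase | $(0,2G)$ | | $\mathrm{mem}\leftarrow0$ |
| Listen$(\vartheta)$ | $(\vartheta-2G,-3G/2)$ | all four links home | $\mathrm{in}\leftarrow[y_Z>\vartheta]$ |
| Store | $(G+1/2,0)$ | mem, out, reg home | $\mathrm{mem}\leftarrow1-\mathrm{in}$ |

Cells are idle by default. At the beginning, the latch executes Store, and from then on Load. While its port is at $A$, probe $j$ has input $-2^jm^2+O(m)$ and goes home. The program starts once all probes are home.

To compute a NAND, erase a target cell, let two cells Show, and let the target execute Listen$(3/2)$ and then Store. One showing cell and Listen$(1/2)$ give a negation. Erase and Store create constants. Hence the network can evaluate any circuit.

### 5.3 Queries

Reserve seven consecutive cells, numbered $0,\dots,6$, for every index $i\in[m]$. Represent $s_i=0$ by setting mem exactly in cells $0,4,5$, and $s_i=1$ by setting it exactly in cells $1,2,6$.

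These triples have equal sums and equal sums of squares. The realized positions of the reg ports are quadratic in the cell number, so the two triples of points have the same sum. Thus, with one triple per index at $A$ and no other link there, the center of $A$'s cluster is a point $a^*=A+O(m/W)$ that does not depend on $s$.

We realize each probe by shifting $p_j$ vertically onto the bisector of $Z$ and $a^*$. This defines its bias, which is indeed $O(m)$.

A query takes three iterations.

1. The reserved cells Load, and the latch is idle. The probes still see the latch at $A$ and remain home.
2. The latch resumes Load. The probes now choose between a center $c_Z$, which does not depend on $s$, and a center $c_A(s)$. Let $g_j=1$ if probe $j$ stays home, and $g_j=-1$ otherwise.
3. The probes return home. At the same time, an erased cell listens to $y_Z=\sum_{j:\,g_j=-1}2^j$. It stores the result afterwards.

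Repeating this with all thresholds $\vartheta$ between $0$ and $2^{d+1}$ reveals $g$.

It remains to insert the unknown vectors. The $p_j$ affinely span the hyperplane on which the second coordinate is zero, and $A$ lies outside it. So the constant matrix $N$ with rows $A-p_j$ is invertible.

For $i\in[m]$, let $\mu_i$ be the nominal value or, for a random index, any vector with entries at most $\log K-1$ in absolute value. Shift the reg point of cell $1$ of index $i$ by $W^{-2}N^{-1}\mu_i$. Give the player the rounded $\mu_i$ as estimates.

**Lemma 5.1.** *Displace every point further by at most $W^{-5}$. Let $D_i$ be the sum of the triple for $s_i=1$ minus that for $s_i=0$. Then $k$-means executes the player on a legal input with*
$$\theta_i=W^2UND_i\qquad(i\ge1),$$
*where $U=\mathrm{Id}+O(W^{-3})$ depends only on the triples of the units. A query with $\|u(s)\|\le2^{-b}$ causes a margin of at most $2^{-b}$.*

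*Proof.* The total displacement is below $W^{-3/2}$, so the machine works as described.

Let $c^*$ be the mirror image of $c_Z$ in the affine hull of the displaced probes. Every probe is equidistant from $c_Z$ and $c^*$. Without displacement, $c^*=a^*$. Hence both $c^*$ and $c_A(0)$ equal $a^*+O(W^{-5})$.

Let $n_A=\Theta(W)$ be the size of $A$'s cluster when the probes choose, and put $v(s)=c_A(s)-c^*$. Then $v(s)=v(0)+\sum s_iD_i/n_A$, and $W^2ND_i=\mu_i+O(W^{-3})$. Let $U$ map the vectors $W^2ND_i$ of the units to $Ke_1,\dots,Ke_d$, and define
$$u(s)=n_AW^2UNv(s).$$
This gives the stated $\theta_i$ and $\theta_0=O(W^{-2})$. The units are exact, and the estimates have error at most $K^{-4}$.

For the displaced probe $x$ with number $j$, we have $c^*-x=A-p_j+O(m/W)$. Since $\|v\|\le1/W$,
$$\|x-c_A(s)\|^2-\|x-c_Z\|^2=2\langle c^*-x,v\rangle+\|v\|^2=2(Nv)_j+O(m/W)\|v\| .$$
As $W\ge K^{20}$, this implies (1). It also bounds the distance from $x$ to the bisector by $O(\|v\|)=o(\|u(s)\|)$, because the two centers are about $2$ apart. ∎

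### 5.4 Making the Answer Matter

At the end of the program, $m$ cells receive the player's verdict, with $1$ meaning acceptance, and Show once. Afterwards the latch keeps loading, the other cells stay idle, and the network comes to rest.

The *amplifier* consists of two further clusters, whose initial centers are their undisplaced centers of mass.

- The first has center $Y=(1,7)$. It consists of a point $x$ within $O(m/W)$ of $(0,4)$, with $\|x-Z\|^2-\|x-Y\|^2=m/W$, and the point $2Y-x\approx(2,10)$.
- The second consists of $W$ copies each of $(4,16)$ and $(9,31)$.

These points may also be displaced by $W^{-5}$.

**Lemma 5.2.** *With the amplifier, the final potential is $O(\Gamma^5)$ if the player accepts, and at least $W$ otherwise.*

*Proof.* The new centers are too far away to attract points of the network. As in Lemma 4.1, the point $x$ joins $Z$ according to the sign of $\langle(1,3),P_Z\rangle-m/2+o(1)$. Before the final Show, $P_Z=O(1)$. Thus $x$ leaves its cluster if and only if the player accepts.

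The point $(4,16)$ has distance $2.5\sqrt{10}$ from its own center and $3\sqrt{10}$ from $Y$. If $x$ stays, the second cluster therefore remains intact and contributes at least $W$.

If $x$ leaves, the center at $Y$ jumps to about $(2,10)$, at distance $2\sqrt{10}$ from $(4,16)$. It takes all copies of that point in the next iteration. The center of $Z$ has moved by only $O(1/W)$, so all anchor copies stay in place. Each cluster now consists of $W$ copies of one point and $O(\Gamma^4)$ other points, all in a bounded region. The potential is $O(\Gamma^5)$ and cannot increase again. ∎

## 6 Deriving the Bounds

### 6.1 Proofs of Theorems 1.1 and 1.3

Take an efficient $b$-balancer from Lemma 3.1 and build the machine for the corresponding player. Choose the number of cells, the length of the program, $H$, $\eta$, and $\Gamma$ large enough for all values of the $\mu_i$ and $\xi_i$. All are polynomial in $r$. The $\xi_i$ then affect only driver links and their ballast, and so have no influence on the input of the game.

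Perturb all points with standard deviation $W^{-6}$. Except with exponentially small probability, no point moves by more than $W^{-5}/2$.

For the moment, let the $\mu_i$ with random indices be independent standard Gaussians. They obey the required bound with probability $1-o(1)$. Given the triples of the units, the $\theta_i$ with random indices are independent centered Gaussians with covariance $\mathrm{Id}+O(1/W)$. Thus the input is typical.

By Lemma 3.4(b) and averaging, we can fix the $\mu_i$ and $\xi_i$ so that, with probability $1-o(1)$ over the perturbation alone, the player accepts and makes a query of norm at most $2^{-b}$. By Lemma 5.1, the margin is then at most $2^{-b}$.

Scale by a constant power of two and translate to bring the means into $[0,1]^d$. Since $W\le n\le2\Gamma W$, we obtain $\sigma\ge n^{-7}$ and $n=\mathrm{poly}(r)$.

Now round all coordinates to $B$ digits, where $B=\omega(\log n)$ and $B\le b/3$. In the original scale, the displacements remain at most $W^{-5}$, so the player still runs on a legal input. But all $D_i$ now lie on a grid of width at least $2^{-B}$. By Lemma 5.1, an integer combination of $\theta_1,\dots,\theta_m$ is either zero or has norm at least $2^{-B}>2^{-b/2}$. By Lemma 3.4(a), the player does not accept.

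For the prescribed start, include the amplifier and place the other centers at the anchors. By Lemma 5.2, the two final potentials differ by a factor of $\Omega(\Gamma^{15})\ge\sqrt n$.

For $k$-means++, omit the amplifier. Only $O(\Gamma^5)$ points are not anchor copies, so the first seed is an anchor copy with probability $1-o(1)$. In each later step, an anchor without a seed has sampling weight $\Omega(W/\Gamma^2)$. The links, the ballast, and the anchors with seeds have total weight $O(\Gamma^5)$.

With probability $1-o(1)$, every anchor therefore receives exactly one seed, and Lemma 4.1 applies. The two final clusterings differ in the cells holding the verdict.

The first balancer of Lemma 3.1 allows $B=\lceil c\log^2n\rceil$. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, the second allows $B=\lceil n^c\rceil$. ∎

### 6.2 Proof of Theorem 1.2

Take $\varepsilon$ and $B$ from Lemma 2.3. Consider the circuit that simulates $n^C$ iterations on the truncated points and lists all triples of a point and two simultaneous clusters.

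This circuit can reproduce the start. For prescribed centers, it stores their bisectors to $O(\log n)$ digits. For random seeding, the truncated points determine all sampling probabilities up to $n^{-\omega(1)}$, provided that the points are $n^{-O(1)}$ apart. The seeds can thus be coupled with failure probability $O(1/n)$.

If the run is regular and $B$ bits do not suffice, then by Lemma 2.1 the run contains an $(\varepsilon,\Delta)$-tie. The simulation is faithful up to the first such tie, so this tie is listed. By Lemma 2.3, that happens with probability $O(1/n)$. ∎

### 6.3 Proof of Proposition 1.4

A cluster without $x_p$ is cut out of the other points by at most $k$ halfspaces. There are $n^{O(k)}$ such sets, and only $O(n^2)$ on the line. Lemmas 2.1 and 2.2, with a union bound over $p$, give both upper bounds.

For the last claim, use the second balancer of Lemma 3.1. Lemma 3.4(b) does not require efficiency. So, as in Section 6.1, we can fix the $\mu_i$ such that with probability $1-o(1)$ some $s$ has $\|u(s)\|\le2^{-\lfloor r/(2d)\rfloor}$.

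Build the machine with a program that makes a single query. It has $\mathrm{poly}(r)$ points. After the perturbation, take the state just before this query, change the reserved cells so that they represent $s$, and start from the centers of that state. The probes choose in the second iteration, and Lemma 5.1 bounds the margin. ∎

## 7 Conclusions

A perturbation makes the $k$-means method fast, but it does not make logarithmic precision sufficient. In every fixed dimension $d\ge2$, the smoothed precision is $\Omega(\log^2n)$. It is polylogarithmic under the subexponential subset sum assumption, and $n^{\Omega(1)}$ if $\mathsf{NP}$ has small circuits.

The exact power of $\log n$ remains open. By Section 6.1, any efficient balancer that beats the Karmarkar–Karp bound raises our lower bound.

Our instances are engineered, and they use many clusters and polynomially small noise. It would be interesting to know whether $O(\log n)$ bits suffice for constant $\sigma$, and whether Theorem 1.2 extends to dimensions that grow polynomially with $n$.

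## References

1. D. Arthur, B. Manthey, H. Röglin. Smoothed analysis of the $k$-means method. *J. ACM* 58(5), 2011. Numbering as in arXiv:0904.1113.
2. D. Arthur, S. Vassilvitskii. Worst-case and smoothed analysis of the ICP algorithm, with an application to the $k$-means method. *FOCS*, 2006.
3. D. Arthur, S. Vassilvitskii. $k$-means++: The advantages of careful seeding. *SODA*, 2007.
4. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.
5. D. Halperin, C. Shelton. A perturbation scheme for spherical arrangements with application to molecular modeling. *Comput. Geom.* 10, 1998.
6. R. Impagliazzo, M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology* 9, 1996.
7. N. Karmarkar, R. Karp. The differencing method of set partitioning. Technical report, UC Berkeley, 1982.
8. R. D. Luce, J. W. Tukey. Simultaneous conjoint measurement. *J. Math. Psychology* 1, 1964.
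9. G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12, 1998.
10. B. Manthey, H. Röglin. Improved smoothed analysis of the $k$-means method. *SODA*, 2009. arXiv:0809.1715.
11. D. Micciancio, C. Peikert. Hardness of SIS and LWE with small parameters. *CRYPTO*, 2013.
12. D. Patel, H. Shen, S. Bhamidi, Y. Liu, V. Pipiras. Consistency of Lloyd's algorithm under perturbations. arXiv:2309.00578, 2023.
13. T. Roughgarden, J. R. Wang. The complexity of the $k$-means method. *ESA*, 2016.
14. A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28, 2006.
15. D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51(3), 2004.
16. N. Vafa, V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.
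17. A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.* 45, 2011.
18. M. Zhandry. The magic of ELFs. *CRYPTO*, 2016.
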